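\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\fast}{\textsc{Fast}}
\newcommand{\sift}{\textsc{Sift}}
\newcommand{\siftfull}{\textsc{Sift-Full}}
\newcommand{\sweep}{\textsc{Sweep}}
\newcommand{\cover}{\textsc{Cover}}
\newcommand{\filter}{\textsc{Filter}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\polylog}{polylog}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{The \textsc{Sift} Algorithm for Running Greedy in Parallel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the approximate greedy algorithm for monotone submodular functions can itself be run in parallel. Known low-adaptivity algorithms recover the worst-case ratio of greedy by adding batches that are good on average. Our algorithm, \sift, returns a sequence in which \emph{every} element contributes at least $1-\eps$ times as much as the best element available at its position. It follows greedy until contributions have fallen by any polynomial factor, it never errs, and in expectation it uses $\tO(1/\eps)$ rounds and $\tO(n/\eps)$ queries. The number of rounds is optimal up to logarithmic factors, even for an algorithm that only has to come close to the value of such a sequence. The main step processes one threshold of greedy in $\polylog(n/\eps)$ rounds, where earlier threshold procedures take a number of rounds polynomial in $1/\eps$. One consequence is that a maximal common independent set of polynomially many matroids can be found in polylogarithmically many rounds of rank queries. \sift\ is built from the preprocessing heuristic of the \fast\ algorithm of Breuer, Balkanski and Singer. We also prove that this heuristic alone runs greedy in $\tO(1/\eps^2)$ rounds.
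\end{abstract}

\section{Introduction}

This paper determines, up to logarithmic factors, how many parallel rounds it takes to run the approximate greedy algorithm. Let $f$ be a function on the subsets of a ground set $N$ of size $n\ge2$, with $f(\emptyset)=0$. Write $f_S(A)=f(S\cup A)-f(S)$ for the \emph{contribution} of $A$ to $S$. The function is monotone if contributions are nonnegative, and submodular if the contribution of an element outside $S$ can only decrease as $S$ grows. Greedy repeatedly adds the element of largest contribution. For monotone submodular $f$, its first $k$ elements are a $1-1/e$ approximation to the best set of size $k$~\cite{NWF78}, and no algorithm with polynomially many queries has a better constant ratio~\cite{NW78}.

Each choice of greedy depends on all earlier ones. The \emph{adaptivity} of an algorithm measures such dependence: it counts the rounds of queries to $f$, where the queries of one round are asked together. Balkanski and Singer~\cite{BS18} obtained a constant approximation in $\O(\log n)$ rounds. Later algorithms reach $1-1/e-\eps$ in $\O(\eps^{-2}\log n)$ rounds~\cite{BRS19,EN19,CQ19,FMZ19}. Breuer, Balkanski and Singer~\cite{BBS20} made this line of work practical with their algorithm \fast, which was improved further by Chen, Dey and Kuhnle~\cite{CDK21}.

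\subsection{From greedy guarantees to greedy solutions}

These algorithms reproduce the worst-case ratio of greedy. On real data, however, greedy is the benchmark because of the solutions it finds, and the experiments of~\cite{BBS20} compare against those solutions. They contain two observations that the analysis of \fast\ does not explain. The first is that \fast\ finds solutions of nearly the same value as greedy. The second concerns a preprocessing heuristic, which orders the candidates randomly and takes every one that contributes enough to the set of its predecessors. This heuristic often lets \fast\ skip the prefix search on which its guarantee rests.

This raises the question of whether a parallel algorithm can make greedy choices on every instance. Call a sequence $S=(a_1,a_2,\dots)$ of distinct elements \emph{$(1-\eps)$-greedy} if, at every position $i$,
\[
f_{\{a_1,\dots,a_{i-1}\}}(a_i)\ \ge\ (1-\eps)\max_{a\in N}f_{\{a_1,\dots,a_{i-1}\}}(a).
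\]
It has \emph{range} $R$ if it continues until $\max_a f_S(a)\le\max_a f(a)/R$. Such a sequence is a run of approximate greedy, so it inherits every guarantee for that algorithm, for all prefixes at once and for every special class of functions. For explicitly given coverage functions it can be computed in parallel by the algorithm of Blelloch, Peng and Tangwongsan~\cite{BPT11}. For general functions, the low-adaptivity algorithms we know bound contributions only on average or for most elements. Deleting the bad elements afterwards does not solve the problem, since it revives candidates that were discarded because of them.

\subsection{Our contribution}

We design an algorithm, \sift, that computes a $(1-\eps)$-greedy sequence of range $R$ in $\tO(\eps^{-1}\log R)$ rounds with $\tO(\eps^{-1}n\log R)$ queries. Here $\tO$ hides factors polylogarithmic in $n/\eps$. The output is always correct, and only the running time is random. We also prove that $\Omega(\eps^{-1}\log R)$ rounds are necessary. The table compares the bounds when $R$ is polynomial in $n$.

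\begin{center}
\begin{tabular}{llll}
 & \emph{contributions guaranteed} & \emph{rounds} & \emph{queries}\\
Threshold greedy~\cite{BV14} & for every element & sequential & $\tO(\eps^{-1}n)$\\
\fast~\cite{BBS20} & for most elements & $\tO(\eps^{-2})$ & $\tO(\eps^{-2}n+\eps^{-4})$\\
LS+PGB~\cite{CDK21} & on average & $\tO(\eps^{-2})$ & $\O(\eps^{-2}n)$\\
Preprocessing alone (Theorem~\ref{thm:sweep}) & for every element & $\tO(\eps^{-2})$ & $\tO(\eps^{-2}n)$\\
\sift\ (Theorem~\ref{thm:main}) & for every element & $\tO(\eps^{-1})$ & $\tO(\eps^{-1}n)$\\
Lower bound (Theorem~\ref{thm:lower}) & for every element & $\Omega(\eps^{-1})$ & any polynomial
\end{tabular}
\end{center}

The main step is to process a single threshold of greedy in $\polylog(n/\eps)$ rounds. Because the dependence on the precision is polylogarithmic, thresholds can be handled \emph{exactly} for integer-valued functions with polynomially bounded values. In particular, a maximal common independent set of $p$ matroids can be found in $\polylog(np)$ rounds of rank queries. With independence queries, even one matroid requires $\tilde\Omega(n^{1/3})$ rounds~\cite{KUW88}. The problem contains maximal independent set in hypergraphs as a special case, but a matroid may have exponentially many circuits, and our algorithm never sees them.

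The logarithmic factors of \sift\ are large, and we make no claim about its speed in practice. The version that uses preprocessing alone is a few lines long and has small explicit constants.

\subsection{Paper organization}

Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:algorithm} gives the algorithm and its guarantees, and Section~\ref{sec:lower} gives the lower bounds. Appendix~\ref{app:previous} discusses earlier work, and Appendices~\ref{app:sweep}--\ref{app:lower} contain the proofs.

\section{\sift\ Overview}\label{sec:overview}

As in threshold greedy~\cite{BV14}, we lower an upper bound $M$ on the contributions in small steps. Each step is an instance of the \emph{threshold problem}. Its input is a monotone submodular $f$ with $f(a)\le M$ for all $a$, and $\eps\in(0,1/2]$. Its output is a sequence $S$ such that
\begin{itemize}
\item[(T1)] every element of $S$ contributes at least $(1-\eps)M$ to the set of its predecessors, and
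\item[(T2)] $f_S(a)<(1-\eps/2)M$ for every $a\in N$.
\end{itemize}
Whenever we solve this problem we first rescale $f$ so that $M=2/\eps$, and we put $t=M-2$. Then (T1) asks for contributions of at least $t$. An element is \emph{alive} if $f_S(a)\ge t+1$, and (T2) asks that no element be alive.

\paragraph{Preprocessing alone.} Our vanilla algorithm, \sweep, repeats the preprocessing step of \fast\ on the alive elements. The only change is the gap between the threshold $t$ for adding an element and the threshold $t+1$ for keeping it as a candidate. The difficulty is that an element $a$ may be rejected because of a random prefix $W$ whose own elements were rejected. Then $a$ is neither added nor discarded. The analysis uses the symmetry
\[
f_S(a)-f_{S\cup W}(a)=f_S(W)-f_{S\cup\{a\}}(W).
\]
If random sets of some size tend to block $a$, then adding $a$ lowers the value of those sets. Their value can fall by at most $M$ per element, which leads to a bound of $\O(\eps^{-1}\log^2n)$ rounds (Appendix~\ref{app:sweep}).

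\paragraph{Deleting few elements vs.\ testing prefixes.} To remove the factor $\eps^{-1}$, we use the sizes of the losses in contribution as well as their positions. Given a random sample, \sift\ looks for a few elements whose deletion leaves a batch that can be added whole. This is a submodular \emph{cover} problem, which greedy solves within a logarithmic factor $L$~\cite{W82}. Constant precision suffices for that run of greedy, so \sweep\ performs it in polylogarithmically many rounds.

\paragraph{Absorbing the approximation factor.} The elements that conflict with others are the ones whose addition makes progress, and an $L$-approximate cover might delete all of them. Two ideas prevent this.
\begin{itemize}
\item \textbf{Two kinds of deletion.} We solve one cover problem for many samples together. It may delete an element from a single sample, or exclude it from all samples at a discount $\delta$. Doing this for sample sizes $2,4,8,\dots$ identifies a size $s$ and a set $Y$ with two properties. Samples of size $s$ from $Y$ can be added after deleting an $\O(L^2\delta)$ fraction. At size $2s$, the conflicts in $Y$ involve at least a $\beta$ fraction of the candidates. The fraction $\beta$ barely depends on $\delta$, so we can make $L^2\delta$ much smaller than $\beta$.
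\item \textbf{The optimum of a random sample as a potential.} We track the best profit $f_S(I)-t|I|$ of a subset $I$ of a random sample. The algorithm never computes it. Adding a conflicting element to $S$ lowers this profit, and the profit is at most $2$ per sampled element however large $M$ is.
\end{itemize}

\section{The Algorithm}\label{sec:algorithm}

\siftfull\ (Algorithm~\ref{alg:full}) calls a solver for the threshold problem once for each value of $M$. We assume that $f$ is not identically zero.

\begin{algorithm}[H]
\caption{\siftfull: greedy with descending thresholds}\label{alg:full}
\begin{algorithmic}
\STATE \textbf{input} function $f$, precision $\eps$, range $R$
\STATE $S\leftarrow\emptyset$, $M\leftarrow\max_a f(a)$
\STATE \textbf{repeat} $\lceil2\eps^{-1}\ln R\rceil$ \textbf{times}
\STATE \qquad append $\sift(f_S,M,\eps)$ to $S$, then set $M\leftarrow(1-\eps/2)M$
\STATE \textbf{return} $S$
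\end{algorithmic}
\end{algorithm}

We now fix one threshold problem, rescaled so that $M=2/\eps$. The parameters are
\[
J=\lceil\log_2(2n)\rceil,\quad B=Mn/\delta,\quad \ell=\lceil\log_{4/3}B\rceil,\quad L=2\ell+1,\quad \beta=\frac1{8JL},\quad T=2^J\delta^{-4},
\]
where $\delta$ is the largest number in $\{1/2,1/4,\dots\}$ for which
\begin{equation}\label{eq:delta}
32L^2\delta\ln(8/\beta)\le\beta .
\end{equation}
Let $\Lambda=\log_2(n/\eps)$. Since $L=\O(\Lambda+\log(1/\delta))$, inequality~\eqref{eq:delta} holds once $\delta$ is a small enough constant times $\Lambda^{-5}$. Hence $1/\delta=\O(\Lambda^5)$, $L=\O(\Lambda)$ and $1/\beta=\O(\Lambda^2)$.

\sift\ keeps a set $X$ that contains all alive elements. A \emph{sample} of size $s$ is a list of $s$ independent uniform elements of $X$, and its entries are called \emph{occurrences}. We evaluate $f$ on a set of occurrences by ignoring repetitions, which keeps it monotone and submodular. For a sample $A$ and $Y\subseteq X$, we write $A\cap Y$ for the occurrences in $A$ of elements of $Y$. The \emph{overlap} of a set $I$ of occurrences, given the current solution $S$, is
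\[
g(I)=\sum_{a\in I}f_S(a)-f_S(I).
\]
Adding an occurrence of $a$ to $I$ increases $g$ by $f_S(a)-f_{S\cup I}(a)\in[0,M]$. Thus $g$ is nonnegative, nondecreasing and supermodular.

\cover\ takes a set of items with positive costs $c$ and a function $G$, where $G(D)$ is the overlap that remains after buying the items in $D$. It approximately minimizes $c(D)+G(D)$. The costs take at most two values. The subroutine $\sweep(F,M',\eps')$ is the vanilla solver for the threshold problem (Algorithm~\ref{alg:sweep}).

\begin{algorithm}[H]
\caption{\cover}\label{alg:cover}
\begin{algorithmic}
\STATE \textbf{input} function $G$, costs $c$
\STATE $D\leftarrow\emptyset$
\STATE \textbf{for} $\lambda=(4/3)^\ell,(4/3)^{\ell-1},\dots,4/3$ \textbf{do}
\STATE \qquad \textbf{for} each cost value $w$ \textbf{do}
\STATE \qquad\qquad let $F(D')=G(D)-G(D\cup D')$ for sets $D'$ of items of cost $w$
\STATE \qquad\qquad $D\leftarrow D\cup\sweep(F,\lambda w,1/2)$
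\STATE \textbf{return} $D$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\filter}\label{alg:filter}
\begin{algorithmic}
\STATE \textbf{input} set $Y\subseteq X$, sample size $s$
\STATE draw independent samples $A_1,\dots,A_{T/s}$ of size $s$
\STATE for each occurrence in $A_1\cap Y,\dots,A_{T/s}\cap Y$, create an item of cost $1$ that removes it
\STATE for each $a\in Y$, create an item of cost $\delta T/|X|$ that removes all occurrences of $a$
\STATE let $G(D)=\sum_i g(\text{the occurrences in $A_i\cap Y$ not removed by $D$})$
\STATE \textbf{return} the elements $a\in Y$ whose items of the second kind are in $\cover(G,c)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\sift: one threshold in polylogarithmically many rounds}\label{alg:sift}
\begin{algorithmic}
\STATE \textbf{input} function $f$, bound $M$, precision $\eps$ (rescaled so that $M=2/\eps$, with $t=M-2$)
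\STATE $S\leftarrow\emptyset$, $X\leftarrow N$
\STATE \textbf{while} $Y_0\leftarrow\{a\in X:f_S(a)\ge t+1\}$ is not empty \textbf{do}
\STATE \qquad \textbf{if} $|Y_0|\le|X|/2$ \textbf{then} $X\leftarrow Y_0$
\STATE \qquad \textbf{for} $j=1,\dots,J$ \textbf{do} $E_j\leftarrow\filter(Y_{j-1},2^j)$, $Y_j\leftarrow Y_{j-1}\setminus E_j$
\STATE \qquad $j^\star\leftarrow\arg\max_j|E_j|$, $Y^\star\leftarrow Y_{j^\star-1}$, $s^\star\leftarrow2^{j^\star-1}$
\STATE \qquad draw a fresh sample $A$ of size $s^\star$
\STATE \qquad $D^\star\leftarrow\cover\big(D\mapsto g((A\cap Y^\star)\setminus D),\ \text{unit costs on }A\cap Y^\star\big)$
\STATE \qquad append $(A\cap Y^\star)\setminus D^\star$ to $S$
\STATE \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Let $f$ be monotone and submodular, $\eps\in(0,1/2]$ and $R\ge3$. \siftfull\ always returns a $(1-\eps)$-greedy sequence of range $R$. In expectation it uses $\O(\eps^{-1}\log R\,\log^{13}(n/\eps))$ rounds and $\tO(\eps^{-1}n\log R)$ queries.
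\end{theorem}

This follows from the guarantee for a single threshold.

\begin{theorem}\label{thm:level}
\sift\ always solves the threshold problem. In expectation it uses $\O(\log^{13}(n/\eps))$ rounds and $n\polylog(n/\eps)$ queries.
\end{theorem}

Indeed, by (T2) the value $M$ in \siftfull\ always bounds all contributions. By (T1) the sequence is then $(1-\eps)$-greedy, and the final value of $M$ is at most $\max_af(a)/R$.

Theorem~\ref{thm:level} is proved in Appendix~\ref{app:main}. Lemma~\ref{lem:cover} analyzes \cover\ and gives correctness. Lemma~\ref{lem:filter} establishes the two properties of $(Y^\star,s^\star)$ from the overview. Lemma~\ref{lem:key} shows that a random element of $Y^\star$ lowers the potential, whatever else has been added first. Lemma~\ref{lem:progress} shows that the deletions $D^\star$ are too few to undo this, although they are chosen after seeing the whole sample.

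The following consequences are proved in Appendix~\ref{app:consequences}. For $k\le n$, let $\mathrm{Gr}_\eps(k)$ be the smallest value of a $(1-\eps)$-greedy sequence of length $k$ for the given function.

\begin{corollary}[The value of greedy]\label{cor:value}
A set of size at most $k$ and value at least $(1-1/n)\,\mathrm{Gr}_\eps(k)$ can be found in $\tO(1/\eps)$ expected rounds with $\tO(n/\eps)$ expected queries.
\end{corollary}

\begin{corollary}[General thresholds]\label{cor:general}
Let $f$ be submodular, not necessarily monotone. Suppose all contributions of single elements, and given thresholds $t_a$ for $a\in N$, lie in $[-V,V]$. Let $0<\gamma\le V$. In $\polylog(2nV/\gamma)$ expected rounds one can find a sequence $S$ in which each element $a$ contributes at least $t_a$ to its predecessors, and $f_S(a)<t_a+\gamma$ for all $a\notin S$. If $f$ and the thresholds are integral, then $\polylog(2nV)$ expected rounds give $f_S(a)<t_a$ for all $a\notin S$.
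\end{corollary}

\begin{corollary}[Maximal independent sets]\label{cor:mis}
A maximal common independent set of $p$ matroids on $n$ elements can be found in $\polylog(np)$ expected rounds, with $n\polylog(np)$ expected queries to the sum of their rank functions. For explicitly given hypergraphs, this gives an RNC algorithm for maximal independent set.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

One threshold takes polylogarithmically many rounds, but the sequence of thresholds cannot be shortened.

\begin{theorem}\label{thm:lower}
Fix $c\ge1$ and $\eta\in(0,1/3]$, and let $\eps$ be sufficiently small. Consider randomized algorithms that make at most $n^c$ queries and succeed with probability greater than $1/n$ on every monotone submodular function.
\begin{itemize}
\item[(a)] If $R\ge3$ and $n\ge(\eps^{-1}\ln R)^4$, finding a $(1-\eps)$-greedy sequence of range $R$ takes $\Omega(\eps^{-1}\log R)$ rounds.
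\item[(b)] If $n\ge\eps^{-4}$ and $k=\lfloor\eta/(49\eps)\rfloor$, finding a set of size at most $k$ and value greater than $(1-1/e+4\eta)\,\mathrm{Gr}_\eps(k)$ takes $\Omega(\eta^2/\eps)$ rounds.
\end{itemize}
The hidden constants depend only on $c$.
\end{theorem}

By Markov's inequality the bounds also hold for the expected number of rounds of an algorithm that never errs. So the round bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:value} are optimal up to polylogarithmic factors. Part (b) also limits the observation of~\cite{BBS20} about solution values. Exact greedy is a $(1-\eps)$-greedy run, so no algorithm with $o(k)$ rounds obtains, on every instance, a constant fraction larger than $1-1/e$ of the value of exact greedy. Both proofs hide a sequence whose prefixes receive a small bonus, and they are in Appendix~\ref{app:lower}.

\newpage
\appendix
\section*{Appendix}

\section{Comparison with Previous Work}\label{app:previous}

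\paragraph{Threshold procedures.} The closest results for general submodular functions are the threshold procedures of~\cite{FMZ19,CDK21}. They obtain a condition like (T2), together with (T1) in expectation or on average, in $\O(\eps^{-1}\log n)$ rounds. The batches of~\cite{BRS19b,CQ19b} are likewise good in expectation. Theorem~\ref{thm:level} gives (T1) for every element, with polylogarithmic dependence on $1/\eps$. If one wants only the ratio $1-1/e-\eps$ for constant $\eps$, the earlier algorithms remain faster than ours. Lower bounds for that task are due to~\cite{BS18,LLV20}.

\paragraph{Random permutations.} The step that \sweep\ repeats is taken from~\cite{BBS20} and resembles Luby's algorithm~\cite{L86}. On coverage functions, \sweep\ is essentially the algorithm of~\cite{BPT11} for maximal nearly independent sets, including the gap between its two thresholds. The analysis there counts incidences between sets and points, which have no counterpart for a value oracle.

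\paragraph{Maximal independent sets.} With independence queries, $\O(\sqrt n)$ rounds suffice for any independence system~\cite{KUW88}. With rank queries there are parallel approximation algorithms for the intersection of two matroids~\cite{BT24}, and for $p$ matroids with a ratio that deteriorates linearly in $p$~\cite{BRS19b,CQ19b}. The content of Corollary~\ref{cor:mis} is exact maximality with polylogarithmic dependence on $p$. For explicit hypergraphs, earlier results give polylogarithmic time for edges of constant size~\cite{BL90,K92} and time $n^{o(1)}$ for polynomially many edges~\cite{BGHS14}.

\paragraph{Techniques.} Lemma~\ref{lem:cover} adapts Wolsey's analysis~\cite{W82}. \filter\ applies sample average approximation (see~\cite{CCP05}) to a two-stage covering problem. Our potential was suggested by the container lemma of Campos and Samotij~\cite{CS24}, in which adding a vertex that a random independent set tends to avoid lowers a partition function. We use the optimum of a random sample in place of the partition function. The function in Theorem~\ref{thm:lower}(b) perturbs a hard instance of the type introduced in~\cite{NW78}.

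\section{Vanilla \sweep}\label{app:sweep}

\subsection{Description of \sweep}

In each iteration, all the tests for adding elements use the set $S$ from the start of that iteration. They therefore take one round, and updating $X$ takes another.

\begin{algorithm}[H]
\caption{\sweep}\label{alg:sweep}
\begin{algorithmic}
\STATE \textbf{input} function $f$, bound $M$, precision $\eps$ (rescaled so that $M=2/\eps$, with $t=M-2$)
\STATE $S\leftarrow\emptyset$, $X\leftarrow\{a\in N:f(a)\ge t+1\}$
\STATE \textbf{while} $X\neq\emptyset$ \textbf{do}
\STATE \qquad let $a_1,\dots,a_{|X|}$ be a uniformly random ordering of $X$
\STATE \qquad append to $S$, in this order, all $a_i$ with $f_{S\cup\{a_1,\dots,a_{i-1}\}}(a_i)\ge t$
\STATE \qquad $X\leftarrow\{a\in X:f_S(a)\ge t+1\}$
\STATE \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of \sweep}

Recall that $J=\lceil\log_2(2n)\rceil$, and write $x^+=\max\{x,0\}$.

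\begin{lemma}\label{lem:sweep}
Condition on the state at the start of any iteration. Let $X_0,X_1,\dots$ be the values of $X$ at the start of this and the later iterations, with $X_i=\emptyset$ after termination. Then $\sum_{i\ge0}\E|X_i|\le8\eps^{-1}J|X_0|$.
\end{lemma}

\begin{proof}
For $0\le j\le J$, let $W_j$ contain each element of $X_0$ independently with probability $2^{-j}$, independently of the algorithm. Define
\[
\Psi(S)=\sum_{j=0}^{J-1}2^j\,\E_{W_j}f_S(W_j),
\]
so that $0\le\Psi\le JM|X_0|$. Since $M=2/\eps$, it suffices to show that an iteration which starts with $S$ and $X\subseteq X_0$ lowers $\Psi$ by at least $|X|/4$ in expectation.

Generate the ordering from independent uniform times $\theta_a\in[0,1]$. Let $y_a$ be the contribution of $a$ to $S\cup\{b\in X:\theta_b<\theta_a\}$. Let $I=\{a\in X:y_a\ge t\}$ be the set that is added, and let $I_{<a}$ be its part before $a$. For any set $W$,
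\[
f_S(W)-f_{S\cup I}(W)=f_S(I)-f_{S\cup W}(I)=\sum_{a\in I}\big(f_{S\cup I_{<a}}(a)-f_{S\cup W\cup I_{<a}}(a)\big).
\]
By submodularity each term is nonnegative and at least $y_a-f_{S\cup W}(a)$. The function $\varphi(y)=\min\{1,(y-t)^+\}$ is nondecreasing and $1$-Lipschitz, and $\varphi(y_a)=0$ for $a\in X\setminus I$. Hence
\begin{equation}\label{eq:sweep}
f_S(W)-f_{S\cup I}(W)\ \ge\ \sum_{a\in X}\big(\varphi(y_a)-\varphi(f_{S\cup W}(a))\big)^+ .
\end{equation}

Put $u_j(a)=\E\varphi(f_{S\cup W_j}(a))$. If $\theta_a\le2^{-j-1}$, the predecessors of $a$ lie in $\{b\in X\setminus\{a\}:\theta_b\le2^{-j-1}\}$. This set is independent of $\theta_a$ and is distributed as $W_{j+1}\cap(X\setminus\{a\})$. Therefore $\E[\varphi(y_a)\mid\theta_a\le2^{-j-1}]\ge u_{j+1}(a)$. Take $W=W_j$ in~\eqref{eq:sweep}, and keep the term of $a$ only on the event $\theta_a\le2^{-j-1}$. This gives
\[
2^j\,\E\big[f_S(W_j)-f_{S\cup I}(W_j)\big]\ \ge\ \frac12\sum_{a\in X}\big(u_{j+1}(a)-u_j(a)\big).
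\]
The sum over $j$ telescopes. For $a\in X$ we have $u_0(a)=0$, because $a\in W_0$. We also have $u_J(a)\ge\Pr[W_J=\emptyset]\ge1/2$, because $a$ is alive. So $\Psi$ falls by at least $|X|/4$ in expectation.
\end{proof}

\begin{theorem}\label{thm:sweep}
\sweep\ always solves the threshold problem. In expectation it uses at most $1+32\eps^{-1}J^2$ rounds and $n+24\eps^{-1}Jn$ queries. Used in place of \sift\ in Algorithm~\ref{alg:full}, it gives a $(1-\eps)$-greedy sequence of range $R$ in $\O(\eps^{-2}\log^2n\log R)$ expected rounds.
\end{theorem}

\begin{proof}
Each added element was tested against a superset of its predecessors in $S$, which gives (T1). Discarded elements never become alive again, which gives (T2). By Lemma~\ref{lem:sweep}, the expected number of iterations until $|X|\le|X_0|/2$ is at most $16\eps^{-1}J$. After at most $J$ such halvings, $X$ is empty. An iteration takes two rounds and at most $3|X|$ queries. The bound on queries follows from Lemma~\ref{lem:sweep} applied at the first iteration.
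\end{proof}

\section{Analysis of the Main Algorithm}\label{app:main}

\subsection{Correctness}

\begin{lemma}\label{lem:cover}
Let $G$ be nonnegative, nonincreasing and supermodular, with $G(\emptyset)-G(\{\omega\})\le Bc(\omega)$ for every item $\omega$. Then \cover\ returns a set $D$ such that
\begin{itemize}
\item[(i)] $G(D)-G(D\cup\{\omega\})\le c(\omega)$ for every item $\omega$, and
\item[(ii)] $c(D)+G(D)\le L\cdot\min_{D'}\big(c(D')+G(D')\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Each function $F$ passed to \sweep\ is monotone and submodular. We claim that when the loop reaches $\lambda$,
\begin{equation}\label{eq:inv}
G(D)-G(D\cup\{\omega\})\le\lambda c(\omega)\qquad\text{for every item }\omega .
\end{equation}
This holds at first because $(4/3)^\ell\ge B$. The left side can only decrease as $D$ grows. So the calls to \sweep\ at this $\lambda$ are valid, and by (T2) they establish~\eqref{eq:inv} for $3\lambda/4$. At the end~\eqref{eq:inv} holds with $\lambda=1$, which is (i).

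Let $D'$ attain the minimum $v$ in (ii). Whenever~\eqref{eq:inv} holds with $\lambda\ge1$,
\[
G(D)\le G(D\cup D')+\lambda c(D')\le G(D')+\lambda c(D')\le\lambda v .
\]
By (T1), every item $\omega$ bought at this $\lambda$ lowers $G$ by at least $\lambda c(\omega)/2$. These items therefore cost at most $2v$ in total. There are $\ell$ values of $\lambda$, and at the end $G(D)\le v$. This proves (ii).
\end{proof}

Both uses of \cover\ satisfy the hypotheses. The overlap removed is a monotone submodular function of the set of removed occurrences. That set is a union over the items bought, so the overlap removed is also monotone and submodular in the items. An item of cost $1$ that removes one occurrence lowers $G$ by at most $M\le B$. An item of cost $\delta T/|X|$ lowers $G$ by at most $MT\le B\delta T/|X|$.

Let $I$ be a batch that \sift\ appends. By (i), each occurrence $a\in I$ satisfies
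\[
f_{S\cup(I\setminus\{a\})}(a)\ \ge\ f_S(a)-1\ \ge\ t .
\]
Since $t>0$, the batch has no repetitions, and by submodularity (T1) holds. Elements outside $X$ are never alive, so (T2) holds when \sift\ stops.

\subsection{Finding $j^\star$}

In this subsection and the next we consider one iteration of \sift, after $X$ has been updated. Let $S$ be the solution at its start, and let $m=|X|$, so that $|Y_0|\ge m/2$. For a set $A$ of occurrences, a set $Y\subseteq Y_0$ and a size $s$, define
\begin{align*}
\tau(A)&=\min_{I\subseteq A}\big(|A\setminus I|+g(I)\big),\\
\kappa_s(Y)&=\frac1s\,\E\,\tau(A\cap Y)\quad\text{for a sample $A$ of size $s$},\\
C_s(Y)&=\min_{E\subseteq Y}\Big(\frac{|E|}m+\frac{\kappa_s(Y\setminus E)}\delta\Big).
\end{align*}
Thus $\kappa_s$ is the cost per occurrence of cleaning a sample. The quantity $C_s$ is the objective that \filter\ approximates.

\begin{lemma}\label{lem:filter}
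With probability at least $1/2$, we have $\kappa_{s^\star}(Y^\star)\le2L\delta$ and $C_{2s^\star}(Y^\star)\ge\beta$.
\end{lemma}

\begin{proof}
Consider the samples $A_i$ drawn by the call to \filter\ with $s=2^j$. For $Y\subseteq Y_0$ let $\hat\kappa_s(Y)=\frac1T\sum_i\tau(A_i\cap Y)$, which has mean $\kappa_s(Y)$. Adding an occurrence raises $\tau$ by an amount in $[0,1]$. So changing one of the $T$ independent draws changes $\hat\kappa_s(Y)$ by at most $1/T$. By the bounded differences inequality~\cite{M89}, such a function deviates from its mean by more than $x$ with probability at most $2e^{-2x^2T}$. For $x=\delta^2$ this is at most $2e^{-4n}$. There are at most $J2^n\le4^n$ pairs $(j,Y)$. Hence, with probability at least $1/2$,
\[
|\hat\kappa_{2^j}(Y)-\kappa_{2^j}(Y)|\le\delta^2\qquad\text{for all $1\le j\le J$ and all }Y\subseteq Y_0 .
\]
We assume this from now on.

In the $j$th call, fix the set $E$ of elements that are removed from all samples. The smallest value of $c(D)+G(D)$ with this $E$ is $\delta T\,\hat C(E)$, where $\hat C(E)=|E|/m+\hat\kappa_{2^j}(Y_{j-1}\setminus E)/\delta$. So Lemma~\ref{lem:cover} gives $\hat C(E_j)\le L\min_E\hat C(E)$. The minimum is at most $\hat C(Y_{j-1})\le1$, and it is also at most $C_{2^j}(Y_{j-1})+\delta$. It follows that
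\begin{equation}\label{eq:filter}
\kappa_{2^j}(Y_j)\le L\delta+\delta^2\le2L\delta
\qquad\text{and}\qquad
\frac{|E_j|}m\le L\big(C_{2^j}(Y_{j-1})+\delta\big).
\end{equation}
The first inequality also holds for $j=0$, because a single occurrence has no overlap. This proves the first claim.

A repeated occurrence of an alive element adds at least $t+1\ge1$ to the overlap. Hence $\tau(A\cap Y)\ge|A\cap Y|-|Y|$. As $2^J\ge2m$, we get $\kappa_{2^J}(Y_J)\ge|Y_J|/(2m)$. By~\eqref{eq:filter} and~\eqref{eq:delta}, $|Y_J|\le4L\delta m\le m/4$. So the sets $E_j$ have total size at least $m/4$, and $|E_{j^\star}|\ge m/(4J)$. The second inequality of~\eqref{eq:filter} now gives $C_{2s^\star}(Y^\star)\ge2\beta-\delta\ge\beta$.
\end{proof}

\subsection{The Progress of One Iteration}

For $U\subseteq N$ and a set $A$ of occurrences, define the best \emph{profit}
\[
\pi_U(A)=\max_{I\subseteq A}\big(f_U(I)-t|I|\big).
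\]
It is nonincreasing in $U$. It lies in $[0,2|A|]$, because contributions are at most $M=t+2$. For $1\le j\le J$, let $P_j(U)=\E\,\pi_U(A)$ for a sample $A$ of size $2^j-1$. In particular, $P_1(U)=\frac1m\sum_{a\in X}(f_U(a)-t)^+$. The potential is
\[
\Phi(U)=P_1(U)+\sum_{j=1}^J2^{-j}P_j(U).
\]
Each of its terms is nonincreasing in $U$, and $0\le\Phi\le2(J+1)$. It is the same function in all iterations that use the same $X$.

\begin{lemma}\label{lem:key}
For every $Y\subseteq Y_0$, every $1\le j\le J$ and every set $U\supseteq S$,
\[
\delta\,C_{2^j}(Y)\ \le\ \frac1m\sum_{a\in Y}\min\big\{\delta,\ P_j(U)-P_j(U\cup\{a\})\big\}\ +\ P_1(S)-P_1(U).
\]
\end{lemma}

\begin{proof}
For $a\in Y$ define
\[
q(a)=f_S(a)-t-\E\big[\pi_U(A'+a)-\pi_U(A')\big],
\]
where $A'$ is a sample of size $2^j-1$ and $A'+a$ has one more occurrence, of $a$. This is the part of the profit of $a$ that is lost in the presence of $U$ and a random sample. We bound $C_{2^j}(Y)$ in terms of $q$, and then bound $q$.

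Let $A=(a_1,\dots,a_{2^j})$ be a sample, and let $I^*\subseteq A$ attain $\pi_U(A)$. For each occurrence $a_i\in A\cap Y$ put
\[
z_i=f_S(a_i)-t-\big(\pi_U(A)-\pi_U(A\setminus\{a_i\})\big),
\]
so that $\E[z_i\mid a_i=a]=q(a)$. There are two cases.
\begin{itemize}
\item If the occurrence $a_i$ is not in $I^*$, the two profits are equal, and $z_i=f_S(a_i)-t\ge1$.
\item If it is in $I^*$, then $I^*\setminus\{a_i\}$ is a candidate for the second profit. So $z_i\ge f_S(a_i)-f_{U\cup(I^*\setminus\{a_i\})}(a_i)\ge0$.
\end{itemize}
Take any $Y'\subseteq Y$ and let $I=I^*\cap Y'$. Building $I$ one occurrence at a time, the second case and submodularity give $g(I)\le\sum_{a_i\in I}z_i$. The first case pays for deleting the rest of $A\cap Y'$. Thus $\tau(A\cap Y')\le\sum_{a_i\in A\cap Y'}z_i$, and taking expectations gives $\kappa_{2^j}(Y')\le\frac1m\sum_{a\in Y'}q(a)$. Choosing $E=\{a\in Y:q(a)>\delta\}$ and $Y'=Y\setminus E$, we obtain
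\begin{equation}\label{eq:Cq}
\delta\,C_{2^j}(Y)\le\frac1m\sum_{a\in Y}\min\{\delta,q(a)\}.
\end{equation}

Next, restricting to subsets that contain the new occurrence of $a$ shows that
\[
\pi_U(A'+a)\ \ge\ f_U(a)-t+\pi_{U\cup\{a\}}(A').
\]
Therefore
\[
q(a)\ \le\ \big(P_j(U)-P_j(U\cup\{a\})\big)+\big(f_S(a)-f_U(a)\big),
\]
and both terms are nonnegative. Since $f_S(a)-t\ge1\ge\delta$, we also have
\[
\min\{\delta,\ f_S(a)-f_U(a)\}\le(f_S(a)-t)^+-(f_U(a)-t)^+ .
\]
The right side is nonnegative for every $a\in X$, and its average over $X$ is $P_1(S)-P_1(U)$. Substituting into~\eqref{eq:Cq} proves the lemma.
\end{proof}

Lemma~\ref{lem:key} holds for every $U$, so it can be applied along a sample, one occurrence at a time. The set $D^\star$ depends on the whole sample, however. We handle this with a weighted union bound over all sets of deleted positions.

\begin{lemma}\label{lem:progress}
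Let $S'$ be the solution at the end of the iteration. Then $\E[\Phi(S)-\Phi(S')]\ge\delta\beta/32$.
\end{lemma}

\begin{proof}
Condition on an outcome of the calls to \filter\ for which the conclusion of Lemma~\ref{lem:filter} holds. Since $\Phi$ never increases, it suffices to show a conditional expected decrease of $\delta\beta/16$. Write $Y=Y^\star$, $s=s^\star$ and $j=j^\star$, so that $2^j=2s$. For $U\supseteq S$ and $a\in X$ define
\[
x(U,a)=\frac1{2\delta}\Big(\mathbf 1[a\in Y]\min\big\{\delta,P_j(U)-P_j(U\cup\{a\})\big\}+\min\big\{\delta,P_1(S)-P_1(U)\big\}\Big)\in[0,1].
\]
For every $U$, the average of $x(U,a)$ over $a\in X$ is at least $\beta/2$. This is immediate if $P_1(S)-P_1(U)\ge\delta$. Otherwise it follows from Lemma~\ref{lem:key} and $C_{2s}(Y)\ge\beta$.

Let $A=(a_1,\dots,a_s)$ be the fresh sample. For each fixed set of positions $D\subseteq\{1,\dots,s\}$, put
\[
U^D_i=S\cup\{a_h:h<i,\ h\notin D,\ a_h\in Y\},\qquad H_D=\sum_{i\notin D}x(U_i^D,a_i).
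\]
The draw $a_i$ is uniform on $X$ given the earlier draws, and $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\E\,e^{-H_D}\le(1-\beta/4)^{s-|D|}$. The random variable $Z=\sum_D(\beta/8)^{|D|}e^{-H_D}$ therefore satisfies
\[
\E Z\le(1-\beta/4+\beta/8)^s\le e^{-\beta s/8}.
\]
Identify $D^\star$ with its set of positions. We always have $Z\ge(\beta/8)^{|D^\star|}e^{-H_{D^\star}}$. Taking logarithms and using $\E\ln Z\le\ln\E Z$ gives
\[
\E H_{D^\star}\ \ge\ \beta s/8-\ln(8/\beta)\,\E|D^\star| .
\]
By Lemma~\ref{lem:cover}, $\E|D^\star|\le Ls\,\kappa_s(Y)\le2L^2\delta s$. By~\eqref{eq:delta}, it follows that $\E H_{D^\star}\ge\beta s/16$.

The sets $U_1^{D^\star},\dots,U_{s+1}^{D^\star}$ increase from $S$ to $S'$, so the differences of $P_j$ telescope. Hence
\[
H_{D^\star}\le\frac1{2\delta}\Big(P_j(S)-P_j(S')+s\big(P_1(S)-P_1(S')\big)\Big)\le\frac s\delta\big(\Phi(S)-\Phi(S')\big).
\]
Taking expectations gives the decrease $\delta\beta/16$.
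\end{proof}

\subsection{Adaptive Complexity and Query Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Correctness was shown after Lemma~\ref{lem:cover}. While $X$ is unchanged, $\Phi$ stays in $[0,2(J+1)]$, and each iteration lowers it by at least $\delta\beta/32$ in conditional expectation. So the expected number of iterations with one value of $X$ is at most $64(J+1)/(\delta\beta)=\O(\Lambda^8)$. The set $X$ takes at most $J$ values, which gives $\O(\Lambda^9)$ iterations in expectation.

An iteration calls \cover\ $J+1$ times. Each call runs \sweep\ at most $2\ell$ times, with precision $1/2$, on at most $T+n$ items. By Theorem~\ref{thm:sweep}, each run takes $\O(\log^2T)=\O(\Lambda^2)$ rounds in expectation, whatever happened before it. An iteration thus takes $\O(\Lambda^4)$ rounds in conditional expectation, and the total is $\O(\Lambda^{13})$.

In one of these rounds, \sweep\ needs at most one difference $G(D)-G(D\cup\{\omega\})$ for each item $\omega$. This takes two queries to $f$ for each sample that $\omega$ touches. Every occurrence is removed by at most two items, so the round takes $\O(T)=n\polylog(n/\eps)$ queries.
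\end{proof}

\subsection{The Consequences}\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Run \siftfull\ with $R=2kn$. If its output $S$ has at least $k$ elements, return the first $k$. Otherwise return $S$. In that case, completing $S$ greedily to length $k$ would add at most $k\max_af(a)/R\le f(S)/n$, because $f(S)\ge\max_af(a)/2$. So $\mathrm{Gr}_\eps(k)\le(1+1/n)f(S)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Let $f'(S)=f(S)+\sum_{a\in S}(4V-t_a)$. For $a\notin S$ we have $f'_S(a)\in[2V,6V]$, so $f'$ is monotone and submodular. The condition $f_S(a)\ge t_a$ becomes $f'_S(a)\ge4V$. Let $\Gamma$ start at the number of the form $2^i\gamma$ in $[V,2V)$, and halve it until it reaches $\gamma$. For each value, append $\sift(f'_S,M,2\Gamma/M)$ to $S$, where $M=4V+2\Gamma$. The precision lies in $[\gamma/(4V),1/2]$. The call adds elements of contribution at least $4V$. It leaves all contributions below $4V+\Gamma$, which is the bound that the next call needs, and after the last call this is the claim. In the integral case, use the thresholds $t_a-1/2$, with $\gamma=1/2$ and $V+1$ in place of $V$.
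\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mis}]
Let $f$ be the sum of the rank functions, and run \sift\ with $M=p$ and $\eps=1/(2p)$. By (T1) and integrality, every element of $S$ raises all $p$ ranks, so $S$ is a common independent set. By (T2), no further element raises all the ranks, so $S$ is maximal.

A hypergraph with nonempty edges $e_1,\dots,e_p$ corresponds to the rank functions $|S|-\mathbf 1[e_i\subseteq S]$. Their sum can be evaluated in parallel. Between queries, \sift\ only samples, sorts, adds and compares polynomially many numbers of polylogarithmic bit length. It therefore runs in polylogarithmic expected depth with polynomial work.
\end{proof}

\section{Analysis of the Lower Bounds}\label{app:lower}

Let $o_1,\dots,o_k$ be a uniformly random sequence of distinct elements. Put $O_j=\{o_1,\dots,o_j\}$ and $O=O_k$. We call $O_1,\dots,O_k$ the \emph{prefixes}. Let $h=\lceil4c+8\rceil$.

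\begin{lemma}\label{lem:hide}
Let $k'\le k\le K\le n^{1/4}$ and $n\ge16$. Suppose that whenever $|S|>K$ or $|S\cap O|\le k'$, the value $f(S)$ depends only on $|S|$ and on whether $S$ is a prefix. Consider an algorithm with $r$ rounds and at most $n^c$ queries that outputs a set $S$ of size at most $K$. If $(r+1)h\le k'$, then $|S\cap O|<k'$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Fix the random bits of the algorithm. Simulate it, within its limits on rounds, queries and output size, as follows. Answer each query of round $i$ by the rule in the hypothesis, treating only $O_1,\dots,O_{ih}$ as prefixes. Regard the output as a query of round $r+1$. The simulated queries of round $i$ depend only on $o_1,\dots,o_{(i-1)h}$. So such a query of size at most $K$ contains $h$ or more elements of $O\setminus O_{(i-1)h}$ with probability at most
\[
\binom kh\Big(\frac K{n-k}\Big)^h\le\Big(\frac2{\sqrt n}\Big)^h\le n^{-h/4}\le n^{-c-2}.
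\]
With probability at least $1-1/n$, this happens for no query. Every query of round $i$ with size at most $K$ then has fewer than $ih\le k'$ elements of $O$. So all simulated answers are correct, and the simulation coincides with the real run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Assume $\eps\le1/16$. Let $k=\lfloor\ln R/(32\eps)\rfloor$ and $\mu_i=(1-8\eps)^{i-1}$, so that $\mu_i\le2\mu_{i+1}$. Define $f(S)=\sum_{i=1}^{|S|}\mu_i$, plus a bonus of $2\eps\mu_j$ if $S$ is the prefix $O_j$.

Let $|S|=s$ and let $a,b\notin S$ be distinct. Then $f_S(a)\ge(1-4\eps)\mu_{s+1}>0$, and
\[
f_S(a)-f_{S\cup\{b\}}(a)\ \ge\ 8\eps\mu_{s+1}-4\eps\mu_{s+1}-2\eps\mu_{s+2}\ >\ 0 .
\]
So $f$ is monotone and submodular.

For $0\le j<k$, the element $o_{j+1}$ contributes at most $(1+2\eps)\mu_{j+1}$ to $O_j$. It beats every other element outside $O_j$ by $2\eps\mu_{j+1}$, so it is the only $(1-\eps)$-greedy choice. Moreover,
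\[
\frac{\max_af_{O_j}(a)}{\max_af(a)}\ \ge\ \frac{(1-4\eps)\mu_{j+1}}{1+2\eps}\ \ge\ \frac23e^{-16\eps k}\ \ge\ \frac2{3\sqrt R}\ >\ \frac1R .
\]
Hence every $(1-\eps)$-greedy sequence of range $R$ begins with $o_1,\dots,o_k$. Apply Lemma~\ref{lem:hide}, with $k'=K=k$, to the first $k$ elements of the output. A successful algorithm must have $(r+1)h>k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\chi(x)=e^{-x}$ for $0\le x\le\eta$, and $\chi(x)=e^{-\eta}(1+\eta-x)$ for $\eta\le x\le1$. This function is positive, decreasing and convex, and $-\chi'/\chi\ge1$. With $b=\eta/(24k^2)$, define
\begin{align*}
f^0(S)&=\min\big\{1-\eta,\ 1-\chi(|S\cap O|/k)\,e^{-|S\setminus O|/k}\big\},\\
f(S)&=f^0(S)+\eta\big(1-e^{-|S|/k}\big)+b\cdot\mathbf 1[S\text{ is a prefix}].
\end{align*}
The function $1-\chi(x)e^{-y}$ has nonnegative partial derivatives that are nonincreasing in both variables. So $f^0$ is the truncation of a monotone submodular function, and it is itself monotone and submodular. The bonus affects $f_S(a)$ and $f_S(a)-f_{S\cup\{a'\}}(a)$, for distinct $a,a'\notin S$, only when $|S|\le k$. In that range the middle term of $f$ contributes at least $\eta/(2ek)\ge b$ to the first expression and at least $\eta/(4ek^2)\ge2b$ to the second. Thus $f$ is monotone and submodular.

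All contributions are at most $2/k$. Because $-\chi'/\chi\ge1$, the element $o_{j+1}$ contributes at least as much to $f^0(O_j)$ as any other element. Under $f$ it therefore beats every other element outside $O_j$ by at least $b$, and $b>2\eps/k$ by the choice of $k$. So the only $(1-\eps)$-greedy sequence of length $k$ is $o_1,\dots,o_k$, and $\mathrm{Gr}_\eps(k)=f(O)\ge1-\eta$.

Let $k'=\eta k$ and $K=\lceil k\ln(1/\eta)\rceil$, so that $k\le K\le1/\eps\le n^{1/4}$. If $|S\cap O|\le k'$, then $f^0(S)=\min\{1-\eta,1-e^{-|S|/k}\}$. The same formula holds if $|S|>K$, since $\chi(x)\le e^{-x}$ makes both sides equal to $1-\eta$. So Lemma~\ref{lem:hide} applies. If $(r+1)h\le\eta k$, then with probability at least $1-1/n$ the output has value at most
\[
1-1/e+\eta+b\ \le\ 1-1/e+2\eta\ \le\ (1-1/e+4\eta)(1-\eta).
\]
A successful algorithm therefore has $(r+1)h>\eta k$, which gives $r=\Omega(\eta^2/\eps)$.
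\end{proof}

\end{document}
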